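# Accelerated Methods with Inexact Proximal-Free Subproblems for Separable Linearly Constrained Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** Gu, He and Yang solved multi-block separable convex programs by means of alternating direction subproblems that have no proximal term and pass only a fixed relative error test. They proved an ergodic $O(1/T)$ rate, and their analysis gives $O(T^{-1/2})$ for the Karush–Kuhn–Tucker (KKT) residual. We design two methods that use the same subproblems and the same test. Suppose that a KKT point exists, and that the primal solution set is bounded or the constraint blocks have full column rank. After $T$ subproblems per block, the KKT residual of the output is $O(\log T/T)$ if the penalty matrix is fixed, and $O(1/T)$ if it is rescaled by factors between $1$ and $\log_2^2T$. For deterministic methods in unrestricted dimension, the order $1/T$ is optimal, and the constant must depend on more than the initial distance to a solution. Our estimate fails for general monotone operators.

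**Keywords** Alternating direction method of multipliers · Relative error · KKT residual · Acceleration · Complexity

## 1 Introduction

The alternating direction method of multipliers (ADMM) [1] is a standard tool in imaging, statistics and machine learning [2]. Its subproblems often have to be solved iteratively, and with more than two blocks it may diverge unless it is modified [3]. The contraction methods of Gu, He and Yang [4] address both difficulties. Their complexity theorem bounds a variational inequality gap at an average of the trial points. Under a boundedness condition, which is implied by the rank condition in [4, Theorem 5.3(iv)], we obtain the same order for a stronger and directly verifiable measure, the KKT residual at the last trial point. A logarithmic factor is lost if the penalty is kept fixed.

Section 2 describes the subproblems and reviews earlier work. The methods are stated in Sect. 3, and their basic inequalities are derived in Sect. 4. Section 5 treats convergence, Sect. 6 gives upper and lower complexity bounds, and Sect. 7 concludes.

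## 2 Preliminaries

We study the problem

$$\min\Big\{\theta(x):=\sum_{i=1}^N\theta_i(x_i)\ \Big|\ Ax:=\sum_{i=1}^NA_ix_i=b,\ x\in\mathcal X:=\mathcal X_1\times\dots\times\mathcal X_N\Big\},\tag{1}$$

where each $\theta_i:\mathbb R^{n_i}\to\mathbb R$ is convex, $\mathcal X_i$ is closed and convex, and $A_i\in\mathbb R^{m\times n_i}$. Let $\Theta_i$ equal $\theta_i$ on $\mathcal X_i$ and $+\infty$ elsewhere, and let $\Theta(x)=\sum_i\Theta_i(x_i)$. For $w=(x,\lambda)$, define

$$\mathcal F(w)=\big(\partial\Theta(x)-A^T\lambda,\ Ax-b\big),\qquad \operatorname{res}(w)=\operatorname{dist}(0,\mathcal F(w)).$$

The operator $\mathcal F$ is monotone and has a closed graph. We assume throughout that its set of zeros $\mathcal W^*$ is nonempty, and $w^*=(x^*,\lambda^*)$ denotes any such KKT point.

The augmented Lagrangian in [4] has a positive definite penalty matrix $H$. Replacing $(A_i,b,\lambda)$ by $(H^{1/2}A_i,H^{1/2}b,H^{-1/2}\lambda)$ changes neither the subproblems nor the error test, so we take $H=I$. Minimizing the augmented Lagrangian with penalty $\beta H$ over block $i$, whose current value is $z_i$, amounts to

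$$\min_{x_i}\ \Theta_i(x_i)-\langle p_i,A_ix_i\rangle+\frac\beta2\|A_i(x_i-z_i)\|^2.\tag{2}$$

Here $p_i$ is the multiplier minus $\beta$ times the current constraint violation. The quadratic term comes from the penalty alone, and it vanishes along $\ker A_i$.

Fix $\sigma>0$ and $\tau\in[0,1)$. A *call* to block $i$ with data $(z_i,p_i,\beta)$ returns any pair $(\tilde x_i,\xi_i)$ such that

$$g_i:=A_i^Tp_i+\beta A_i^TA_i(z_i-\tilde x_i)-\xi_i\in\partial\Theta_i(\tilde x_i),\tag{3}$$

$$\|\xi_i\|^2\le\sigma^2\beta\|A_i(z_i-\tilde x_i)\|^2,\qquad \langle z_i-\tilde x_i,\xi_i\rangle\le\tau\beta\|A_i(z_i-\tilde x_i)\|^2.\tag{4}$$

Conditions (10)–(11) of [4], written for the penalty $\beta H$, imply (3)–(4) with $\sigma=1$ and $\tau=1/4$. As in [4], we assume that every call is answered. This is possible whenever (2) has a minimizer.

The methods of [4] extend the exact method of [5]. Their first search direction belongs to $\mathcal F$ at an auxiliary point and is square summable; see [4, (49), (50), (56)]. Hence the best of the first $T$ residuals is $O(T^{-1/2})$. Averaging does not yield an $O(1/T)$ residual, even for exact two-block ADMM [6].

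Anchoring gives an $O(1/T)$ residual for exact two-block ADMM [7], and also under absolute tolerances that decay sufficiently fast [8]. For ADMM with relative or adaptive error tests, the bounds in [9–11] for general convex problems are ergodic $O(1/T)$ or pointwise $O(T^{-1/2})$. Relative errors of hybrid proximal extragradient type allow a residual of order $1/T$, up to a logarithm by regularization [12] and without one by anchoring [13]. These two results use a nondegenerate proximal metric. The degenerate framework of [14] requires the computed operator value to lie in the range of the preconditioner, and it establishes convergence without rates.

None of these accelerated results covers (3)–(4). Here $\xi_i$ may leave the range of $A_i^T$, while (4) puts no bound on the displacement along $\ker A_i$. Theorem 6.3 shows that monotonicity alone cannot overcome this.

The results of Sect. 5 use the following condition.

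**Condition B** The set of solutions $x$ of (1) with $A_ix_i=A_ix_i^*$ for all $i$ is bounded.

It holds if the solution set of (1) is bounded, for example when $\mathcal X$ is bounded or each $\theta_i$ is a norm. It also holds if every $A_i$ has full column rank. We write

$$\kappa=1-\tau,\quad\omega=N/\kappa,\quad S=\operatorname{diag}(A_1^TA_1,\dots,A_N^TA_N),\quad P=\operatorname{diag}(S,\omega I),$$

$$\Delta(x)=\Theta(x)-\Theta(x^*)-\langle A^T\lambda^*,x-x^*\rangle.$$

The seminorms induced by $S$ and $P$ are $\|\cdot\|_S$ and $\|\cdot\|_P$. Note that $\|Ax\|\le\sqrt N\|x\|_S$. The subscripts $x$ and $\lambda$ denote the two parts of a primal–dual vector.

**Lemma 2.1** *If $d\in\mathcal F(w)$, then $\langle d,w-w^*\rangle\ge\Delta(x)\ge0$. Under Condition B, all sublevel sets of $\Delta(x)+\|x-x^*\|_S$ are bounded.*

*Proof* Put $g=d_x+A^T\lambda\in\partial\Theta(x)$. Then $\langle d,w-w^*\rangle=\langle g-A^T\lambda^*,x-x^*\rangle\ge\Delta(x)$, and $\Delta\ge0$ because $A^T\lambda^*\in\partial\Theta(x^*)$. The function in the second claim is closed and convex, and its zero sublevel set is the set in Condition B. If a closed proper convex function has one nonempty bounded sublevel set, all its sublevel sets are bounded [15, Corollary 8.7.1]. □

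## 3 Two Accelerated Methods

The two methods differ only in their parameters, and they build on several known ideas. A moving anchor with growing weight appears in recursive regularization [16] and is closely related to the dual Halpern method [17]. The momentum step follows Nesterov's scheme, in the inexact proximal form of [18]. The errors are accumulated in an auxiliary sequence, as in [4, 19], here by dual averaging [20]. The new point is the coupling of these devices: momentum reduces the effect of the errors along $\ker A_i$ at the pace that the moving anchor requires.

### 3.1 Search Directions

A *round* takes a point $w=(x,\lambda)$, an anchor $\bar w=(\bar x,\bar\lambda)$, a point $\check x$, and numbers $\mu\ge0$, $\beta>0$ and $t\in(0,1]$. With $s=\beta t$, it computes

$$\hat\lambda=\lambda-\frac s\omega(Ax-b)-s\mu(\lambda-\bar\lambda),\qquad z=(1-t)\check x+tx,\qquad p_i=\hat\lambda-\mu A_i(x_i-\bar x_i).\tag{5}$$

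It then calls each block once with data $(z_i,p_i,\beta)$. These calls are independent and can run in parallel. With $g=(g_1,\dots,g_N)$ from (3), the round returns

$$\hat x=x+\frac{\tilde x-z}{t},\qquad\hat w=(\hat x,\hat\lambda),\qquad d=(g-A^T\hat\lambda,\ A\hat x-b).\tag{6}$$

A *closing round at $\bar w$* is a round with $w=\bar w$ and $\beta=t=1$. It does not depend on $\check x$ or $\mu$. We denote its result by $w^+=(x^+,\lambda^+)$ and $d^+$. Since $x^+=\tilde x$, we have

$$d^+\in\mathcal F(w^+).$$

### 3.2 Step Lengths and Penalties

Choose an integer $L\ge1$ and numbers $\rho_0,\dots,\rho_{L-1}$ by one of the rules

$$\text{Method I: }\ \rho_\ell=1,\qquad\qquad\text{Method II: }\ \rho_\ell=\min\{2^\ell,\ 2^{(L-\ell)/2},\ L\}.$$

Put $\mu_0=\kappa2^{-L}/4$ and $\nu=\sigma^2\mu_0^2/4$. The iterations $k=1,\dots,K$ are divided into consecutive stages $\ell=0,\dots,L-1$. Stage $\ell$ has $K_\ell$ iterations, where

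$$K_\ell=\Big\lceil\frac{16}{\kappa\mu_0\rho_\ell}\Big\rceil,\qquad\alpha_k=\frac{2^\ell\mu_0}{K_\ell},\qquad\beta_k=\rho_\ell^2,\qquad t_k=\frac{2^{-\ell}}{\rho_\ell}.\tag{7}$$

Let $s_k=\beta_kt_k$, $\Upsilon_k=\sum_{j=1}^k\alpha_j$ and $\mu_k=\mu_0+\Upsilon_k$. Each stage doubles $\mu_k$, so $\mu_K=\kappa/4$.

Start from any $w^0$, with $\bar w^0=w^0$ and $\check x^0=x^0$. Iteration $k$ performs a round with input $(w^{k-1},\bar w^{k-1},\check x^{k-1},\mu_{k-1},\beta_k,t_k)$ and obtains $(\hat w^k,d^k)$. It then sets

$$\bar w^k=\frac{\mu_{k-1}\bar w^{k-1}+\alpha_k\hat w^k}{\mu_k},\qquad\check x^k=\frac{\Upsilon_{k-1}\check x^{k-1}+\alpha_k\hat x^k}{\Upsilon_k},\qquad w^k=\arg\min_w\Psi_k(w),\tag{8}$$

where

$$\Psi_k(w)=\frac\nu2\|x-x^0\|^2+\frac{\mu_k^2}{2}\|w-\bar w^k\|_P^2+\sum_{j=1}^k\alpha_j\langle d^j,w-\hat w^j\rangle.\tag{9}$$

The output $(w^+,d^+)$ comes from a closing round at $\bar w^K$. Thus each block is called $T=K+1$ times.

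The function $\Psi_k$ is an unconstrained strongly convex quadratic. Minimizing it takes one linear solve with $\nu I+\mu_k^2A_i^TA_i$ per block, and a single eigendecomposition of $A_i^TA_i$ serves for all $k$. This step replaces the correction with $G^{-1}$ in [4].

**Lemma 3.1** *For $1\le k\le K$, we have*

$$s_k\le1,\qquad\frac{\alpha_k}{\Upsilon_k}\le t_k\le1,\qquad\alpha_k\le\frac{\kappa s_k\mu_{k-1}^2}{16},\qquad\sigma^2\alpha_kt_k\le\frac{\kappa\nu}{4}.\tag{10}$$

*Proof* Both rules satisfy $1\le\rho_\ell\le\min\{2^\ell,2^{(L-\ell)/2}\}$. In stage $\ell$, we have $s_k=2^{-\ell}\rho_\ell$, $\mu_{k-1}\ge2^\ell\mu_0$ and $\alpha_k\le\kappa2^\ell\rho_\ell\mu_0^2/16$. This gives every claim except the lower bound on $t_k$. That bound is trivial in stage $0$, where $t_k=1$. For $\ell\ge1$, we have $\Upsilon_k\ge2^{\ell-1}\mu_0$, and so $\alpha_k/\Upsilon_k\le\kappa\rho_\ell\mu_0/8\le\rho_\ell2^{-L}\le t_k$. □

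## 4 Rationale of the Methods

To each round we attach the quantities

$$e=w-\hat w,\qquad h=\mu P(w-\bar w),\qquad E=s\|e_x\|_S^2+\frac\omega s\|e_\lambda\|^2.$$

We write $e^k$ and $E_k$ for their values in iteration $k$, and we put $W_k=\sum_{j=1}^k\alpha_jE_j$. In a closing round at $\bar w$, we have $h=0$, and $E$ equals $E^+:=\|\bar w-w^+\|_P^2$.

**Lemma 4.1** *In any round with $s\le1$, we have $\|e\|_P^2\le E/s$ and*

$$\langle d+h,e\rangle\ge\frac\kappa2E,\tag{11}$$

$$|\langle d+h,\delta\rangle|\le\sqrt{3E/s}\,\|\delta\|_P+\sigma\sqrt{tE}\,\|\delta_x\|\qquad\text{for all }\delta.\tag{12}$$

*Proof* Since $z-\tilde x=te_x$, relations (3), (5) and (6) give

$$d+h=\Big(sSe_x-\xi,\ \frac\omega se_\lambda-Ae_x\Big).$$

Put $a_1=\|e_x\|_S$ and $a_2=\sqrt\omega\|e_\lambda\|$. Then $E/s=a_1^2+a_2^2/s^2\ge\|e\|_P^2$. Summing (4) over the blocks gives

$$\langle e_x,\xi\rangle\le\tau sa_1^2,\qquad\|\xi\|^2\le\sigma^2tsa_1^2\le\sigma^2tE.$$

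Moreover, $|\langle Ae_x,e_\lambda\rangle|\le\sqrt\kappa\,a_1a_2\le\kappa sa_1^2/2+a_2^2/(2s)$. Therefore $\langle d+h,e\rangle\ge\kappa sa_1^2/2+a_2^2/(2s)$, which implies (11). Finally,

$$|\langle d+h,\delta\rangle|\le sa_1\|\delta_x\|_S+(a_2/s+a_1)\sqrt\omega\|\delta_\lambda\|+\|\xi\|\,\|\delta_x\|.$$

Since $(sa_1)^2\le E/s$ and $(a_2/s+a_1)^2\le2E/s$, the Cauchy–Schwarz inequality gives (12). □

The factor $\sqrt t$ in (12) is the benefit of momentum. Its price is that $d^k$ need not belong to $\mathcal F(\hat w^k)$. The next lemma shows that these pairs still satisfy the monotonicity inequality on average. Its proof uses function values.

**Lemma 4.2** *Let $d\in\mathcal F(w)$ and $g=d_x+A^T\lambda$. For $1\le k\le K$, we have $\check x^k\in\mathcal X$ and*

$$\sum_{j=1}^k\alpha_j\langle d^j-d,\hat w^j-w\rangle\ge\Upsilon_k\big[\Theta(\check x^k)-\Theta(x)-\langle g,\check x^k-x\rangle\big]\ge0.\tag{13}$$

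*Proof* Let $\tilde x^j$ and $g^j\in\partial\Theta(\tilde x^j)$ be the answers in iteration $j$. Put $\gamma=\alpha_j/t_j$, so that $\alpha_j\le\gamma\le\Upsilon_j$ by (10). From (5) and (6), $\tilde x^j=(1-t_j)\check x^{j-1}+t_j\hat x^j$. Hence

$$\alpha_j\hat x^j=\gamma\tilde x^j-(\gamma-\alpha_j)\check x^{j-1},\qquad\Upsilon_j\check x^j=\gamma\tilde x^j+(\Upsilon_j-\gamma)\check x^{j-1}.$$

For $j=1$, all terms involving $\check x^0$ have coefficient zero and are omitted. By induction, $\check x^j\in\mathcal X$.

Evaluate the subgradient inequality for $g^j$ at $\check x^{j-1}$ and at $x$, with weights $\gamma-\alpha_j$ and $\alpha_j$. By the first identity,

$$\gamma\Theta(\tilde x^j)\le(\gamma-\alpha_j)\Theta(\check x^{j-1})+\alpha_j\Theta(x)+\alpha_j\langle g^j,\hat x^j-x\rangle.$$

The second identity and convexity then give

$$\Upsilon_j\Theta(\check x^j)\le\Upsilon_{j-1}\Theta(\check x^{j-1})+\alpha_j\Theta(x)+\alpha_j\langle g^j,\hat x^j-x\rangle.$$

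Sum over $j$, and use $\sum_{j\le k}\alpha_j\hat x^j=\Upsilon_k\check x^k$ and $\langle d^j-d,\hat w^j-w\rangle=\langle g^j-g,\hat x^j-x\rangle$. This proves the first inequality in (13). The second holds because $g\in\partial\Theta(x)$. □

**Lemma 4.3** *For $0\le k\le K$, we have $\Psi_k(w^k)\ge\kappa W_k/4$.*

*Proof* The point $w^0$ minimizes $\Psi_0$, with value $0$. For $k\ge1$, write $\mu=\mu_{k-1}$ and omit the index $k$ from the quantities of the round. By (8),

$$\mu_k(w-\bar w^k)=\mu(w-\bar w^{k-1})+\alpha(w-\hat w).$$

Expanding the square in (9) and dropping $\alpha^2\|w-\hat w\|_P^2/2$, we get

$$\Psi_k(w)\ge\Psi_{k-1}(w)+\alpha\langle d+\mu P(w-\bar w^{k-1}),w-\hat w\rangle.$$

Put $w=w^{k-1}+\delta$. Since $w^{k-1}$ minimizes the quadratic $\Psi_{k-1}$,

$$\Psi_k(w)-\Psi_{k-1}(w^{k-1})\ge\frac\nu2\|\delta_x\|^2+\frac{\mu^2}{2}\|\delta\|_P^2+\alpha\langle d+h+\mu P\delta,e+\delta\rangle.$$

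By Lemma 4.1 and $\sqrt3+\mu\le2$, the last inner product is at least

$$\frac\kappa2E-2\sqrt{E/s}\,\|\delta\|_P-\sigma\sqrt{tE}\,\|\delta_x\|.$$

Minimizing separately over the two norms of $\delta$ and using (10), we obtain

$$\Psi_k(w)-\Psi_{k-1}(w^{k-1})\ge\alpha E\Big(\frac\kappa2-\frac{2\alpha}{s\mu^2}-\frac{\sigma^2\alpha t}{2\nu}\Big)\ge\frac\kappa4\alpha E.$$

The claim follows by induction. □

We now compare the iterates with two points, a KKT point and the result of a closing round. Put

$$R=2\|w^0-w^*\|_P+\sigma\|x^0-x^*\|,\qquad\Gamma=2\|P\|^{1/2}+\sigma,\qquad u_k=\|\bar w^k-w^*\|_P.$$

**Theorem 4.1** *For $1\le k\le K$, we have*

$$\Upsilon_k\Delta(\check x^k)+\frac\kappa4W_k+\frac{\mu_k^2}{2}\|w^k-w^*\|_P^2\le\frac\nu2\|x^0-x^*\|^2+\frac{\mu_k^2}{2}u_k^2,\tag{14}$$

*and every closing round at $\bar w^k$ satisfies*

$$\frac{\kappa\mu_k}{4}E^++\frac\kappa4W_k\le\frac\nu2\|x^+-x^0\|^2+\mu_0R\sqrt{E^+}.\tag{15}$$

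*In particular, the output of either method satisfies*

$$\|d^+\|\le2^{-L}\,\Gamma\Big(\frac{4R}{\kappa}+\frac\sigma2\|x^+-x^0\|\Big).\tag{16}$$

*Proof* Lemma 4.3 gives $\Psi_k(w)\ge\kappa W_k/4+\mu_k^2\|w-w^k\|_P^2/2$ for every $w$. Equivalently,

$$\sum_{j=1}^k\alpha_j\langle d^j,\hat w^j-w\rangle+\frac\kappa4W_k+\frac{\mu_k^2}{2}\|w-w^k\|_P^2\le\frac\nu2\|x-x^0\|^2+\frac{\mu_k^2}{2}\|w-\bar w^k\|_P^2.\tag{17}$$

Taking $(w,d)=(w^*,0)$ in (13) and (17) proves (14).

Next take $(w,d)=(w^+,d^+)$. By (13) and (8),

$$\sum_{j=1}^k\alpha_j\langle d^j,\hat w^j-w^+\rangle\ge\sum_{j=1}^k\alpha_j\langle d^+,\hat w^j-w^+\rangle=\mu_k\langle d^+,\bar w^k-w^+\rangle+\mu_0\langle d^+,w^+-w^0\rangle.$$

By (11), $\langle d^+,\bar w^k-w^+\rangle\ge\kappa E^+/2$. By Lemma 2.1 and (12),

$$\langle d^+,w^+-w^0\rangle\ge\langle d^+,w^*-w^0\rangle\ge-R\sqrt{E^+}.$$

The last term of (17) equals $\mu_k^2E^+/2$, which is at most $\kappa\mu_kE^+/4$. This proves (15).

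For $k=K$, inequality (15) implies

$$E^+\le2^{-L}\frac{4R}{\kappa}\sqrt{E^+}+4^{-L}\frac{\sigma^2}{8}\|x^+-x^0\|^2.$$

Solving for $\sqrt{E^+}$ and using $\|d^+\|\le\Gamma\sqrt{E^+}$, which follows from (12), gives (16). □

## 5 Convergence

If $\mathcal X$ is bounded, (16) already gives a rate. In general, we must show that $x^+$ stays bounded as $L$ grows. Throughout this section, Condition B holds and $\|w^0-w^*\|\le r_0$. All constants and auxiliary functions depend only on the problem, $w^*$, $\sigma$, $\tau$ and $r_0$. In particular, they do not depend on $L$, on $k$, or on the answers to the calls.

**Lemma 5.1** *There is a nondecreasing function $\Phi:[0,\infty)\to[0,\infty)$ such that, for $1\le k\le K$, every closing round at $\bar w^k$ satisfies $\|w^+-w^0\|\le\Phi(u_k)$. Moreover,*

$$\sqrt{W_k}\le C\mu_0\big(\Phi(u_k)+\mu_k^{-1/2}\big).\tag{18}$$

*Proof* Consider the point

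$$x'=x^*+\frac{\Upsilon_k}{\mu_k}(\check x^k-x^*)=\bar x^k-\frac{\mu_0}{\mu_k}(x^0-x^*).$$

Convexity and (14) give $\Delta(x')\le C+u_k^2$, and clearly $\|x'-x^*\|_S\le u_k+u_0$. By Lemma 2.1, there is a nondecreasing $\Phi_0$ with $\|\bar x^k-x^*\|\le\Phi_0(u_k)$. Now Lemma 2.1, (11) and (12) yield

$$\frac\kappa2E^++\Delta(x^+)\le\langle d^+,\bar w^k-w^*\rangle\le\sqrt{E^+}\big(2u_k+\sigma\Phi_0(u_k)\big).$$

Thus $E^+$, $\Delta(x^+)$ and $\|w^+-w^*\|_P\le u_k+\sqrt{E^+}$ are bounded by nondecreasing functions of $u_k$. A second application of Lemma 2.1 gives $\Phi$.

A closing round at $\bar w^k$ exists by assumption, whether or not the method performs it. For such a round, (15) and Young's inequality give

$$\frac\kappa4W_k\le\frac\nu2\Phi(u_k)^2+\frac{\mu_0^2R^2}{\kappa\mu_k},$$

which implies (18). □

**Theorem 5.1** *Under Condition B, there are $L_0$ and $D$ such that the output of either method satisfies $\|w^+-w^0\|\le D$ whenever $L\ge L_0$ and $\|w^0-w^*\|\le r_0$. Moreover, $\operatorname{dist}(w^+,\mathcal W^*)\to0$ as $L\to\infty$, uniformly over these starting points.*

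*Proof* By (14), $\|w^{k-1}-w^*\|_P\le u_{k-1}+C\mu_0/\mu_{k-1}$; for $k=1$, this is trivial. Since $\hat w^k=w^{k-1}-e^k$, relation (8) and Lemma 4.1 give

$$u_k\le u_{k-1}+C\mu_0\Big(\frac1{\mu_{k-1}}-\frac1{\mu_k}\Big)+\zeta_k,\qquad\zeta_k:=\frac{\alpha_k}{\mu_k}\sqrt{E_k/s_k}.\tag{19}$$

Put $U_k=\max_{j\le k}u_j$. We estimate the terms $\zeta_j$ in two ways.

First, (10) and (14) give $\zeta_k\le\frac14\sqrt{\kappa W_k}\le C+u_k/2$. Hence (19) implies

$$U_k\le2U_{k-1}+C_1.\tag{20}$$

Second, let $J$ be the set of indices $j\le k$ in stage $\ell$. Suppose that $J$ is nonempty, and let $k'$ be its largest element. For $j\in J$, we have $\mu_j\ge2^\ell\mu_0$ and $s_j\ge2^{-\ell}$. Also $\sum_{j\in J}\alpha_j\le2^\ell\mu_0$. The Cauchy–Schwarz inequality and (18) yield

$$\sum_{j\in J}\zeta_j\le\Big(\sum_{j\in J}\frac{\alpha_j}{s_j\mu_j^2}\Big)^{1/2}\sqrt{W_{k'}}\le\sqrt{\frac{W_{k'}}{\mu_0}}\le C\big(2^{-L/2}\Phi(U_k)+2^{-\ell/2}\big).$$

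The middle terms in (19) telescope. Summing (19), and enlarging $C_1$ so that also $u_0\le C_1$, we obtain

$$U_k\le C_1+C_1L2^{-L/2}\Phi(U_k).\tag{21}$$

Choose $L_0$ such that $C_1L2^{-L/2}\Phi(3C_1+2)\le1$ for all $L\ge L_0$. If $U_{k-1}\le C_1+1$, then (20) gives $U_k\le3C_1+2$, and (21) improves this to $U_k\le C_1+1$. By induction, $u_K\le C_1+1$, so we may take $D=\Phi(C_1+1)$.

By (16), $d^+\to0$ as $L\to\infty$. The outputs are bounded and the graph of $\mathcal F$ is closed, so every accumulation point of any sequence of outputs with $L\to\infty$ lies in $\mathcal W^*$. □

## 6 Complexity

We can now state the main result.

**Theorem 6.1** *Let (1) have a KKT point, and let all calls satisfy (3)–(4) with $\sigma>0$ and $\tau\in[0,1)$. After its $T$ calls per block, either method returns $d^+\in\mathcal F(w^+)$ with*

$$\operatorname{res}(w^+)\le\|d^+\|\le\frac{65\,\Gamma\Lambda}{\kappa^2\,T}\Big(\frac{4R}{\kappa}+\frac\sigma2\|x^+-x^0\|\Big),\qquad\Lambda:=\sum_{\ell=0}^{L-1}\frac1{\rho_\ell}.\tag{22}$$

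*If $\mathcal X$ is bounded and $x^0\in\mathcal X$, then $\|x^+-x^0\|\le\operatorname{diam}\mathcal X$ for every $L$. Under Condition B, $\|x^+-x^0\|\le D$ for $L\ge L_0$, and the following hold.*

(i) *Method I uses only the penalty $H$, and $\|d^+\|=O(\log T/T)$.*

(ii) *Method II uses penalties $\beta H$ with $1\le\beta\le\log_2^2T$, and $\|d^+\|=O(1/T)$.*

*Proof* Since $\Lambda\ge1$ and $1+L\le2^L$, definition (7) gives

$$2^L\le T\le1+L+64\kappa^{-2}2^L\Lambda\le65\kappa^{-2}2^L\Lambda.$$

Together with (16), this proves (22). For Method I, $\Lambda=L\le\log_2T$. For Method II, $\beta_k\le L^2$ and

$$\Lambda\le\sum_{\ell\ge0}2^{-\ell}+\sum_{j\ge1}2^{-j/2}+1<6.$$

The bounds on $\|x^+-x^0\|$ follow from $x^+\in\mathcal X$ and from Theorem 5.1. □

For every $w$ and every $F(w)\in\mathcal F(w)$, monotonicity gives

$$\langle w^+-w,F(w)\rangle\le\|d^+\|\,\|w^+-w\|.$$

Thus, under Condition B, Method II attains the order of [4, Theorem 6.1] on bounded test sets at the trial point $w^+$ itself. The same order holds for the infeasibility and the objective error. Indeed, $\|Ax^+-b\|\le\|d^+\|$, and Lemma 2.1 gives

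$$|\theta(x^+)-\theta(x^*)|\le\|d^+\|\big(\|w^+-w^*\|+\|\lambda^*\|\big).$$

If no budget is known in advance, running $L=1,2,\dots$ from $w^0$ costs only a constant factor.

**Corollary 6.1** *Suppose, in addition, that (1) has a unique solution. Run Method II twice with the same $L$, starting the second run at the first output. Then the final residual is $o(1/T)$.*

*Proof* By Theorem 5.1, applied to each run in turn, both outputs are bounded for large $L$ and approach $\mathcal W^*$. Their primal parts therefore tend to $x^*$. Apply (22) to the second run, taking for $w^*$ the KKT point nearest to its starting point. Both terms in parentheses tend to zero. □

We turn to lower bounds. A *deterministic method* knows the matrices $A_i$ and the vector $b$, and it learns about the $\Theta_i$ only through at most $T$ calls per block. It may choose $(z_i,p_i,\beta)$ freely, may be told the values $\theta_i(\tilde x_i)$, and may output any point. We may assume that it uses all its calls. The proofs use resisting oracles [21] in dimension proportional to $T$. Part (i) below is the usual chain argument (compare [22]), included for completeness.

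**Theorem 6.2** *Fix $T\ge1$, $\sigma>0$, $\tau\in[0,1)$ and a deterministic method.*

(i) *There is a two-block problem with $A_1=-A_2=I$, with both sets $\mathcal X_i$ in the unit ball and with $\lambda^*=0$, on which exact answers lead to an output with residual at least $1/(2T+2)$.*

(ii) *There are a two-block problem with $\|A_i\|=1$ and $\|w^*\|=1$, and answers satisfying (3)–(4), that lead to an output with residual at least $1/(5\sqrt T)$.*

*Proof* (i) Let $M=2T$, $\varepsilon=(M+2)^{-1/2}$, $\theta_i=0$ and $b=0$. For orthonormal vectors $q_0,\dots,q_{M+1}$, define

$$\mathcal X_1=\{x:\|x\|\le1,\ \langle q_0,x\rangle=\varepsilon,\ \langle q_j-q_{j+1},x\rangle=0\text{ for odd }j\le M\},$$

$$\mathcal X_2=\{x:\|x\|\le1,\ \langle q_j-q_{j+1},x\rangle=0\text{ for even }j\le M\}.$$

Then $x_1^*=x_2^*=\varepsilon\sum_jq_j$ and $\lambda^*=0$ form a KKT point. An exact answer is the projection of $c=z_i+A_i^Tp_i/\beta$ onto $\mathcal X_i$.

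Fix $q_0$. At call $k$, choose $q_k$ orthogonal to the earlier $q_j$ and to all points $c$ seen so far, including the current one. The projection onto the affine constraints then involves only $q_0,\dots,q_k$. The ball constraint only shrinks the result toward $\varepsilon q_0$ or $0$. Hence the answer is consistent with all later choices.

Choose $q_{M+1}$ in the same way, and orthogonal to the output blocks $x_1,x_2$ as well. If some $x_i\notin\mathcal X_i$, the residual is infinite. Otherwise, following the chain of constraints from $q_0$ to $q_{M+1}$ gives

$$\varepsilon\le\sum_{j=0}^M|\langle q_j,x_1-x_2\rangle|\le\sqrt{M+1}\,\|x_1-x_2\|,$$

which proves (i).

(ii) Let $b=0$, $x_1=(y,\eta)$ and $A_1x_1=y$. Let $A_2$ be an isometry onto a subspace $V$ of half the dimension of the $y$-space, and let $\Pi$ be the orthogonal projector onto $V$. Take $\theta_2=0$, let both $\mathcal X_i$ be whole spaces, and answer the calls to block 2 exactly. Put $\varepsilon=(2T+1)^{-1/2}$.

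Let $(z^k,p^k,\beta_k)$ be the $k$th call to block 1, and put $c^k=p^k+\beta_kA_1z^k$. Choose unit vectors $q_k\in V$ and $q_k'\in V^\perp$ orthogonal to their predecessors, to $c^k$ and to $A_1z^k$. Choose a unit vector $f_k$ in the $\eta$-space orthogonal to its predecessors and to the $\eta$-part of $z^k$. Let $\pi^k$ be the projection of $c^k$ onto

$$\mathcal D_k=\{\pi:\langle q_j+q_j',\pi\rangle\ge\varepsilon\text{ for }j\le k\},$$

and put $y^k=(c^k-\pi^k)/\beta_k$. The normals $q_j+q_j'$ are mutually orthogonal. Hence $y^k$ lies in their span, $\langle q_k,\pi^k\rangle=\varepsilon/2$, and $\|A_1z^k-y^k\|\ge\varepsilon/(2\beta_k)$. Define

$$\delta_k=\min_{j\le k}\frac{\sigma\varepsilon}{2\sqrt{\beta_j}},\qquad o_k=\frac{\varepsilon}{2T}\sum_{j<k}\delta_j,\qquad\phi_k(y,\eta)=\langle\pi^k,y\rangle-\delta_k\langle f_k,\eta\rangle-o_k.$$

The answer is

$$\tilde x^k=\Big(y^k,\ M_k\sum_{j<k}f_j\Big),\qquad\xi^k=(0,\delta_kf_k),$$

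with value $\phi_k(\tilde x^k)$. Here $M_k$ is so large that $\phi_j(\tilde x^k)<\phi_k(\tilde x^k)$ for all $j<k$. Both tests in (4) hold, the second with left-hand side zero, and the vector $g_1$ in (3) equals $\nabla\phi_k$.

Let the output have first block $x_1=(y,\eta)$ and multiplier $\lambda$. Choose unit vectors $q_{T+1}\in V$ and $q'_{T+1}\in V^\perp$ orthogonal to their predecessors, to $y$ and to $\lambda$. Put $\pi^{T+1}=\varepsilon\sum_{j\le T+1}q_j'$, and define $\phi_{T+1}$ as above with $\delta_{T+1}=0$. We make two observations about $\phi_1,\dots,\phi_{T+1}$.

- For $j>k$, we have $\pi^j\in\mathcal D_k$, so $\langle\pi^j-\pi^k,y^k\rangle\le0$. Since also $o_j>o_k$, only $\phi_k$ is maximal at $\tilde x^k$.
- Since $o_{T+1}-o_k\le\varepsilon\delta_k/2$, only $\phi_{T+1}$ is maximal at $x_1^*:=(0,\varepsilon\sum_{j\le T}f_j)$.

If two pieces $\phi_i,\phi_j$ are both maximal at the output $x_1$, we add the piece

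$$\phi_0=\tfrac12(\phi_i+\phi_j)\pm\varepsilon\langle q_{T+1},A_1\,\cdot\,\rangle+\varepsilon'.$$

The sign is chosen so that its gradient has a component of absolute value at least $\varepsilon$ along $(q_{T+1},0)$. For small $\varepsilon'>0$, this is the only maximal piece at $x_1$, and both observations remain true.

Let $\theta_1$ be the maximum of all pieces. Then all answers satisfy (3), and $w^*=(x_1^*,0,\pi^{T+1})$ is a KKT point of norm $1$. The function $\theta_1$ is differentiable at $x_1$, and the $y$-part $\pi$ of its gradient satisfies $\|\Pi\pi\|\ge\varepsilon/2$ or $\pi=\pi^{T+1}$. In the latter case, $\|\pi-\lambda\|\ge\varepsilon$. In both cases, the squared residual is at least

$$\|\pi-\lambda\|^2+\|\Pi\lambda\|^2\ge\varepsilon^2/8\ge1/(25T).\qquad\square$$

Part (i) shows that Method II has the optimal order in $T$, even when compared with methods that solve their subproblems exactly. Part (ii) shows that the term $\|x^+-x^0\|$ cannot be deleted from (22). Our last result shows that an estimate like (22) cannot be proved from monotonicity alone, which is the setting of the analysis in [4].

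**Theorem 6.3** *Let $N=1$, $x=(y,\eta)$, $Ax=y$, $b=0$, $\sigma=1$ and $\tau\in[0,1)$. For every $T\ge1$ and every deterministic method, there are a maximal monotone operator, used in place of $\partial\Theta$, and answers satisfying (3)–(4) with the following properties. The operator $\mathcal F$ has a zero $w^*$ of norm $1$, and every returned pair $(\tilde x^k,g^k)$ satisfies*

$$\big\|(g^k-A^T\lambda,\ A\tilde x^k-b)\big\|\ge\frac{\|w^*\|+\|\tilde x^k\|}{4\sqrt T}\qquad\text{for all }\lambda.$$

*Proof* Put $\varepsilon=T^{-1/2}$ and $c^k=Az^k+p^k/\beta_k$. At call $k$, choose a unit vector $q_k$ orthogonal to its predecessors, to $c^1,\dots,c^k$ and to $Az^k$. Choose $f_k$ as in the previous proof. Let $\bar c^k$ be the projection of $c^k$ onto the cone

$$\mathcal C=\{y:\langle q_j,y\rangle\ge0\text{ for }j\le T\}.$$

It depends only on $c^k$ and $q_1,\dots,q_{k-1}$. Return $\tilde x^k=(y^k,\eta^k)$ and $\xi^k$, where

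$$y^k=\bar c^k+\frac{\varepsilon}{\sqrt{\beta_k}}q_k\in\mathcal C,\qquad\eta^k=2\varepsilon\sum_{j<k}f_j,\qquad\xi^k=(0,\varepsilon f_k).$$

Then (4) holds, and

$$g^k=\big(\beta_k(c^k-\bar c^k)-\varepsilon\sqrt{\beta_k}\,q_k,\ -\varepsilon f_k\big).$$

The vector $c^k-\bar c^k$ lies in the polar cone of $\mathcal C$ and is orthogonal to $y^k$. Hence the $y$-part of $g^k$ satisfies $\langle g^k_y,y^k-y\rangle\ge-\varepsilon^2$ for all $y\in\mathcal C$. With $x^*=(0,\varepsilon\sum_{j\le T}f_j)$, it follows that

$$\langle g^j-g^k,\tilde x^j-\tilde x^k\rangle\ge-2\varepsilon^2+2\varepsilon^2=0\quad(j<k),\qquad\langle g^k,\tilde x^k-x^*\rangle\ge-\varepsilon^2+\varepsilon^2=0.$$

Thus the pairs $(\tilde x^k,g^k)$ and $(x^*,0)$ form a monotone set. Take any maximal monotone extension, and put $w^*=(x^*,0)$. The norm in the claim is at least $\max\{\varepsilon,\|y^k\|\}$, whereas $\|w^*\|+\|\tilde x^k\|\le3+\|y^k\|$. □

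## 7 Conclusions

The inexact proximal-free subproblems of [4] are sufficient for an $O(1/T)$ KKT residual, for any number of blocks, provided that a KKT point exists, Condition B holds, and the penalty may be rescaled by factors up to $\log_2^2T$. This is the best order available to deterministic methods in unrestricted dimension, even with exact subproblems. The estimate depends on convexity of the objective and fails for general monotone operators.

Our bounds count subproblems rather than inner iterations, and their constants are not optimized. The outputs approach the KKT set, but we do not prove that they converge to a single point. We also leave open whether the logarithm in Theorem 6.1(i) can be removed when the penalty is fixed.

## References

1. Gabay, D., Mercier, B.: A dual algorithm for the solution of nonlinear variational problems via finite element approximation. Comput. Math. Appl. **2**, 17–40 (1976)
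2. Boyd, S., Parikh, N., Chu, E., Peleato, B., Eckstein, J.: Distributed optimization and statistical learning via the alternating direction method of multipliers. Found. Trends Mach. Learn. **3**, 1–122 (2011)
3. Chen, C., He, B., Ye, Y., Yuan, X.: The direct extension of ADMM for multi-block convex minimization problems is not necessarily convergent. Math. Program. **155**, 57–79 (2016)
4. Gu, G., He, B., Yang, J.: Inexact alternating-direction-based contraction methods for separable linearly constrained convex optimization. J. Optim. Theory Appl. **163**, 105–129 (2014)
5. He, B., Tao, M., Xu, M., Yuan, X.: An alternating direction-based contraction method for linearly constrained separable convex programming problems. Optimization **62**, 573–596 (2013)
6. Chen, K., Sun, D., Yuan, Y., Zhang, G., Zhao, X.: ADMM fails to achieve an $O(K^{-1})$ ergodic KKT residual bound. arXiv:2608.16610 (2026)
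7. Sun, D., Yuan, Y., Zhang, G., Zhao, X.: Accelerating preconditioned ADMM via degenerate proximal point mappings. arXiv:2403.18618 (2024)
8. Yang, L., Lan, H., Hou, D., Liang, L., Toh, K.-C.: An inexact Halpern-accelerated preconditioned generalized proximal point algorithm for the maximal monotone inclusion problem. arXiv:2610.05742 (2026)
9. Adona, V.A., Gonçalves, M.L.N., Melo, J.G.: A partially inexact alternating direction method of multipliers and its iteration-complexity analysis. arXiv:1805.07336 (2018)
10. Alves, M.M., Geremia, M.: A relative-error inexact ADMM splitting algorithm for convex optimization with inertial effects. arXiv:2409.10311 (2024)
11. Hager, W.W., Zhang, H.: Convergence rates for an inexact ADMM applied to separable convex optimization. arXiv:2001.02503 (2020)
12. Gonçalves, M.L.N., Melo, J.G., Monteiro, R.D.C.: Improved pointwise iteration-complexity of a regularized ADMM and of a regularized non-Euclidean HPE framework. SIAM J. Optim. **27**, 379–407 (2017)
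13. Jiang, R., Yoon, T.: Anchored extra-proximal methods: optimal higher-order methods for monotone inclusion problems. arXiv:2609.30212 (2026)
14. Alves, M.M., Lorenz, D.A., Naldi, E.: A general framework for inexact splitting algorithms with relative errors and applications to Chambolle–Pock and Davis–Yin methods. arXiv:2407.05893 (2024)
15. Rockafellar, R.T.: Convex Analysis. Princeton University Press, Princeton (1970)
16. Allen-Zhu, Z.: How to make the gradients small stochastically: even faster convex and nonconvex SGD. In: Advances in Neural Information Processing Systems (2018)
17. Yoon, T., Kim, J., Suh, J.J., Ryu, E.K.: Optimal acceleration for minimax and fixed-point problems is not unique. In: International Conference on Machine Learning (2024)
18. Monteiro, R.D.C., Svaiter, B.F.: An accelerated hybrid proximal extragradient method for convex optimization and its implications to second-order methods. SIAM J. Optim. **23**, 1092–1125 (2013)
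19. Eckstein, J., Silva, P.J.S.: A practical relative error criterion for augmented Lagrangians. Math. Program. **141**, 319–348 (2013)
20. Nesterov, Y.: Primal-dual subgradient methods for convex problems. Math. Program. **120**, 221–259 (2009)
21. Nemirovsky, A.S., Yudin, D.B.: Problem Complexity and Method Efficiency in Optimization. Wiley, New York (1983)
22. Woodworth, B., Srebro, N.: Tight complexity bounds for optimizing composite objectives. In: Advances in Neural Information Processing Systems (2016)
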